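# Tight Bounds for Agnostic Boosting with Sample-Bounded Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic weak learner with advantage $\gamma$ and slack $\varepsilon_0$ reads $m_0$ examples and returns a hypothesis from a base class of dimension $d$. Da Cunha, Høgsgaard, Paudice and Sun boost such a learner to excess error $\varepsilon$ with $\tilde O(d/((\gamma-\varepsilon_0)^2\varepsilon^2))$ examples, and state a nearly matching lower bound. We show that their rate can be improved by polynomial factors, and we determine how far. Under mild conditions, we find the optimal rate up to universal constants as a function of $\gamma$, $\varepsilon_0$, $m_0$, $d$ and the failure probability of the weak learner. At the customary sample size $m_0=\Theta(d/\varepsilon_0^2)$, and for $\gamma-\varepsilon_0\ge\gamma/d$, the right coefficient is $d/(\gamma(\gamma-\varepsilon_0))$, so the stated lower bound does not hold. Our lower bound comes from a weak learner that compresses a noisy vote into a fixed base class. We also give a booster that outputs a voting classifier and attains the optimal leading term up to logarithmic factors.

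## 1 Introduction

In binary classification, a learner receives $m$ independent examples from an unknown distribution $\mathcal D$ over $\mathcal X\times\{\pm1\}$. It seeks a classifier $h$ with small error $\operatorname{err}_{\mathcal D}(h)=\mathbb P[h(x)\ne y]$.

In the *realizable* setting, the labels come from a member of a class $\mathcal F$. Boosting then turns any learner that reliably beats random guessing into one with arbitrarily small error [Sch90, FS97]. In the *agnostic* setting, the labels are arbitrary, and the goal is to approach $\operatorname{err}^\star=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f)$. Boosting in this setting goes back to [BLM01]. Its weak learners are described through the correlation $\operatorname{corr}_{\mathcal D}(h)=\mathbb E[y\,h(x)]$.

**Definition 1.1 (Agnostic weak learner [GS24, CHPS25]).** Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ and $\mathcal H\subseteq[-1,1]^{\mathcal X}$. An algorithm $\mathcal W$ with outputs in $\mathcal H$ is a $(\gamma,\varepsilon_0,\delta_0,m_0,\mathcal F,\mathcal H)$ agnostic weak learner if, for every distribution $\mathcal D$ and $S\sim\mathcal D^{m_0}$, with probability at least $1-\delta_0$,
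$$\operatorname{corr}_{\mathcal D}(\mathcal W(S))\ge\gamma\sup_{f\in\mathcal F}\operatorname{corr}_{\mathcal D}(f)-\varepsilon_0 .$$
As in [CHP26], the algorithm may be randomized.

Throughout, $0<\varepsilon_0<\gamma\le1$, $\delta_0\in(0,1)$ and $\theta=\gamma-\varepsilon_0$. The integer $d\ge1$ bounds the fat-shattering dimension of $\mathcal H$ at level $c_*\theta$, for a small universal constant $c_*$. For binary $\mathcal H$, it bounds the VC dimension.

Da Cunha, Høgsgaard, Paudice and Sun [CHPS25] boost every such weak learner to excess error
$$\tilde O\left(\sqrt{\operatorname{err}^\star\cdot\frac{d}{\theta^2m}}+\frac{d}{\theta^2m}\right).\tag{1}$$
Up to a logarithm, their lower bound is stated with the same coefficient $d/\theta^2$ (their Theorem 1.2), but proved with $d/\gamma^2$ (their Theorem E.1). The proved bound matches (1) only when $\theta=\Omega(\gamma)$, a condition made explicit in [CHP26].

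Neither coefficient involves $m_0$. Yet having to succeed from $m_0$ examples restricts the classes that a weak learner can handle, and this restriction interacts with the one on $\mathcal H$. Let
$$\kappa=\frac{\varepsilon_0}{\gamma\theta}=\frac1\theta-\frac1\gamma,\qquad \lambda=\ln\frac{e}{1-\delta_0}.$$
We show that the right coefficient is
$$N=\min\left\{\frac d{\theta^2},\ \ \frac{\lambda}{\theta^2}+\min\left\{\kappa\sqrt{dm_0},\ \kappa m_0,\ \kappa^2m_0\right\}\right\}.\tag{2}$$
We begin with the lower bound.

**Theorem 1.2.** *There are universal constants $C_0,c>0$ with the following property. Let $d\ge C_0(\ln(1/\theta)+1/\delta_0)$, and suppose that either $\delta_0\ge9/10$ or*
$$m_0\ge\frac{C_0}{\delta_0^2}\left(\frac1{\varepsilon_0^2}+\frac1{\varepsilon_0\theta}+\frac1{d\theta^2}\right).\tag{3}$$
*Then there are a finite domain, binary classes with $|\mathcal H|\le2^d$ and $\operatorname{VC}(\mathcal F)\ge\max\{2,cN\}$, and a $(\gamma,\varepsilon_0,\delta_0,m_0,\mathcal F,\mathcal H)$ agnostic weak learner. If $\delta_0<9/10$, the weak learner is deterministic.*

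*Consequently, for every $L\in[0,1/4]$, every $m\ge2N$ and every learning algorithm $\mathcal A$, some distribution $\mathcal D$ with $\operatorname{err}^\star\le L$ satisfies*
$$\mathbb E_{S\sim\mathcal D^m}[\operatorname{err}_{\mathcal D}(\mathcal A(S))]\ge\operatorname{err}^\star+c\left(\sqrt{\frac{LN}m}+\frac Nm\right).$$

The matching upper bound needs no side conditions and allows real-valued base classes.

**Theorem 1.3.** *There is a universal constant $C$ such that every reference class admitting a $(\gamma,\varepsilon_0,\delta_0,m_0,\mathcal F,\mathcal H)$ agnostic weak learner has $\operatorname{VC}(\mathcal F)\le CN$. Consequently, for every $\delta\in(0,1/2]$, some learning algorithm has, for every $\mathcal D$ and with probability at least $1-\delta$, excess error at most*
$$C\left(\sqrt{\operatorname{err}^\star\cdot\frac{N+\ln(1/\delta)}m}+\frac{N+\ln(1/\delta)}m\right).$$

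In particular, $\Theta(N/\varepsilon^2)$ examples are necessary and sufficient in the worst case for small expected excess error $\varepsilon$. The table gives some values of $N$ for constant $\delta_0$.

| Weak learner | Coefficient in (1) | Optimal coefficient |
|---|---|---|
| $m_0\asymp d/\varepsilon_0^2$ and $\theta\ge\gamma/d$ | $d/\theta^2$ | $d/(\gamma\theta)$ |
| $m_0\asymp1/\varepsilon_0^2$ and $\varepsilon_0\le\gamma^2/2$ | $d/\gamma^2$ | $\min\{\sqrt d/\gamma^2,\ 1/\gamma^4\}$ |
| $m_0=k/\varepsilon_0^2$ with $k\gtrsim1$, $\varepsilon_0\le\gamma^2/2$, $d$ unrestricted | unbounded | $k/\gamma^4$ |
| $\gamma=1$, $\theta\le1/2$ and $\max\{d,\frac1{d\theta^2}\}\lesssim m_0\lesssim\frac d{\theta^2}$ | $d/\theta^2$ | $\sqrt{dm_0}/\theta$ |

The first row has the sample size used in the lower bound of [CHPS25]. There the truth is the geometric mean of their upper bound and their proved lower bound. The second row has the sample size under which that work compares earlier boosters. The third shows that a weak learner using $k/\varepsilon_0^2$ examples can force strong learning to use $k/(\gamma^4\varepsilon^2)$.

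Formula (2) also says when the coefficient in (1) is optimal. We have $N\asymp d/\theta^2$ exactly when
$$m_0\gtrsim \frac{d}{\min\{\varepsilon_0,\theta\}^2}\qquad\text{or}\qquad\lambda\gtrsim d.$$
In the first case, the weak learner has enough data for uniform convergence over $\mathcal H$ at accuracy $\min\{\varepsilon_0,\theta\}$. In the second, it only has to succeed with probability exponentially small in $d$.

**Corollary 1.4.** *Theorem 1.2 of [CHPS25] does not hold with $(\gamma-\varepsilon_0)^2$ in the denominator, however large the sample size $m$ is required to be.*

Their Theorem E.1, which has $\gamma^2$ in that place, is consistent with our results.

The algorithm of Theorem 1.3 may depend on $\mathcal F$, as may the algorithms covered by the lower bounds. Our last result obtains the improved leading term with the same inputs as the booster of [CHPS25]. It uses no knowledge of $\mathcal F$, $\mathcal H$, $d$, $\gamma$ or $\varepsilon_0$.

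**Theorem 1.5.** *Given $(S,\mathcal W,m_0,\delta_0,\delta)$ with $S\sim\mathcal D^m$, Algorithm 1 calls $\mathcal W$ only on re-labeled training points. With probability at least $1-\delta$, it returns $v\in\operatorname{conv}(\mathcal H)$ with*
$$\operatorname{err}_{\mathcal D}(\operatorname{sign}v)\le\operatorname{err}^\star+C\left(\sqrt{\operatorname{err}^\star\cdot b_1}+b_1+b_2\right),$$
*where $C$ is universal, $\operatorname{Ln}x=\ln\max\{x,e\}$, and*
$$b_1=\frac Nm\operatorname{Ln}\frac mN+\frac1m\ln\frac{\operatorname{Ln}(mm_0)}\delta,\qquad b_2=\frac d{\theta^2m}\operatorname{Ln}^{3/2}\frac{\theta^2m}d .$$

The coefficient $d/\theta^2$ thus remains only in the term of order $1/m$. Like the booster of [CHPS25], Algorithm 1 takes exponential time. All our claims are statistical.

### 1.1 Related Works

The closest works are [CHPS25] and its sequel [CHP26]. For binary base classes, the sequel attains (1) in time polynomial in $m$ when the other parameters are fixed. The efficient boosters of [KK09, Fel10, GS24] need the slack to shrink with the target accuracy.

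For realizable boosting, Larsen and Ritzert [LR22] proved that the optimal coefficient is $d/\theta^2$ when $m_0$ is unrestricted. Da Cunha, Larsen and Zou [CLZ26] recently proved the same tight bound for the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran [AGHM21]. We use their Rademacher argument for the first term of (2). Together with the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy [MQZ26], their bound already removes the logarithms from (1) for binary $\mathcal H$ and known $\mathcal F$. All these lower bounds assume $d=\Omega(\ln(1/\theta))$, as ours does. Some such condition is necessary for binary base classes [AGHM21].

A second line of work bounds $m_0$ and leaves $\mathcal H$ unrestricted. Goldman, Kearns and Schapire [GKS95] related the sample size of weak learning to the VC dimension of the target class. Blanc, Hayderi, Koch and Tan [BHKT24] showed that the optimal coefficient is $m_0/\theta$ for realizable boosting and $\tilde\Theta(m_0/\theta^2)$ for smooth boosting. For constant $\gamma$, their argument already points to Corollary 1.4. The third row of our table is an agnostic counterpart of their results.

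Taking the better of the two lines does not give (2). For example, let $m_0\asymp d/\varepsilon_0^2$, $\theta=\gamma^2$ and $d\ge1/\gamma$, with $\gamma$ small. Both known upper bounds have order $d/\gamma^4$, and the proved agnostic lower bound has order $d/\gamma^2$ up to a logarithm. The truth is $d/\gamma^3$.

When $\varepsilon_0\ge\gamma/2$, the proof of Theorem 1.3 uses only realizable distributions. The last row of the table therefore also holds for classical weak learners, where it interpolates between [BHKT24] and [LR22].

Our booster builds on the reduction of Hopkins, Kane, Lovett and Mahajan [HKLM24], as adapted in [CHPS25]. Random base classes appear in the lower bounds of [GKL+19, LR22]. The way we sample from one is a form of soft covering [Wyn75] by importance sampling [CD18].

## 2 Additional Notations

The domain is countable. We identify a function on a finite set with a vector and write $\langle\cdot,\cdot\rangle$ for the unnormalized inner product. We set $\operatorname{sign}(0)=1$ and $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. For $\mu\in[-1,1]^n$, let $P_\mu$ be the product distribution on $\{\pm1\}^n$ with mean $\mu$. Thus $P_0$ is uniform.

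The dimension $\operatorname{fat}_s(\mathcal H)$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and reals $r_1,\dots,r_k$ such that every $\sigma\in\{\pm1\}^k$ has some $h\in\mathcal H$ with $\sigma_i(h(x_i)-r_i)\ge s$ for all $i$.

For a finite set $V$, a labeling $\sigma\in\{\pm1\}^V$ and $\eta\in(0,1]$, the distribution $\mathcal D_{\sigma,\eta}$ draws $x$ uniformly from $V$ and labels it $\sigma_x$ with probability $(1+\eta)/2$. Under it, the correlation of $h$ is $\eta\langle\sigma,h\rangle/|V|$.

The symbols $C$ and $c$ denote positive universal constants that may change from line to line. Constants with subscripts are fixed.

## 3 Our argument

This section describes the constructions and states the main lemmas. The appendices contain the full proofs.

### 3.1 Compressing a vote into the base class

For Theorem 1.2, we must weakly learn all functions on $n\asymp N$ points. A natural candidate predicts the majority label at each point. However, it can output any function, and we may use only $2^d$ hypotheses.

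We soften the vote instead. If $z_i$ is the sum of the labels seen at point $i$, we aim to draw the hypothesis from $P_\mu$, where $\mu_i=\operatorname{clip}(\beta z_i)$. A single small class can imitate every such distribution with $\|\mu\|_2^2\le cd$, as far as halfspace events are concerned.

**Lemma 3.1.** *Let $n\ge1$, $\Delta\ge1$ and $0<\alpha\le1/100$. There is a multiset $\mathcal H$ of at most $Cne^{8\Delta}/\alpha^4$ elements of $\{\pm1\}^n$ with two properties.*

1. *For every halfspace $A$, the fraction of $\mathcal H$ in $A$ is at least $P_0(A)-\alpha^2e^{-4\Delta}$.*
2. *For every $\mu\in[-1,1]^n$ with $\|\mu\|_2^2\le4\Delta$, there is a distribution $Q_\mu$ on $\mathcal H$ such that $Q_\mu(A)\le P_\mu(A)+4\alpha$ for all halfspaces $A$.*

Missing the weak learning guarantee is a halfspace event, so this suffices.

The main difficulty is that one learner must handle every distribution, including those with heavy atoms and uneven noise. We use a separate batch of examples to choose the largest $\beta$ that fits the budget on $\|\mu\|_2^2$. A small $\beta$ makes the vote noisy. We show that if $\beta$ is much smaller than $\min\{1,\sqrt{d/m_0}\}$, then the budget was spent on signal, and the resulting correlation outweighs the added noise.

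This one construction yields every term of (2) except $\lambda/\theta^2$, which comes from guessing.

### 3.2 Testing the weak learner on noisy labels

The analysis of [CHPS25] uses the weak learning guarantee only on realizable distributions. We use it at nearly the highest noise level at which it says anything. Suppose that $\sigma$ is the restriction to $V$ of some $f\in\mathcal F$, and that $\eta\ge\min\{1,2\varepsilon_0/\gamma\}$. On a sample from $\mathcal D_{\sigma,\eta}$, with probability at least $1-\delta_0$, the weak learner returns $h$ with
$$\frac{\langle\sigma,h\rangle}{|V|}\ge\gamma-\frac{\varepsilon_0}\eta\ge\frac\theta2 .\tag{4}$$
This cannot happen for all labelings of a large set.

**Lemma 3.2.** *There are universal constants $c_1,C>0$ with the following property. Let $t,\eta,p\in(0,1]$ and $d\ge\max\{1,\operatorname{fat}_{c_1t}(\mathcal H)\}$. Suppose that, for every $\sigma\in\{\pm1\}^V$, the algorithm $\mathcal W$ given $m_0$ examples from $\mathcal D_{\sigma,\eta}$ returns with probability at least $p$ some $h\in\mathcal H$ with $\langle\sigma,h\rangle\ge t|V|$. Then*
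$$|V|\le C\min\left\{\frac d{t^2},\ \ \frac{\ln(e/p)}{t^2}+\min\left\{\frac\eta t\sqrt{dm_0},\ \frac\eta tm_0,\ \frac{\eta^2}{t^2}m_0\right\}\right\}.$$

The idea is to draw $\sigma$ at random and consider its posterior mean $\mu$ given the sample. This vector has squared norm $O(\eta^2m_0)$ in expectation and at most $\min\{m_0,|V|\}$ nonzero entries. Its signs are uniform. The main contribution to $\langle\mu,h\rangle$ is therefore of order at most $\eta\sqrt{m_0\min\{d,m_0,|V|\}}$. The three entries of this minimum give the three inner terms of (2).

### 3.3 Pruning the re-labelings

The booster of [CHPS25] runs AdaBoost on every re-labeling of part of the sample and then selects one output. The square-root term in (1) is the cost of that selection.

We first discard each re-labeling that fails test (4) on some subset. By Lemma 3.2, the survivors have VC dimension $O(N)$, so there are only $e^{O(N\operatorname{Ln}(m/N))}$ of them. Ordinary validation then suffices. We search a grid for $\eta$ and $t$, since $\gamma$ and $\varepsilon_0$ are unknown.

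> **Algorithm 1: Boosting with pruned re-labelings**
>
> **Input:** $S$ of size $m$ (a multiple of 3, for simplicity), $\mathcal W$, $m_0$, $\delta_0$, $\delta$.
>
> 1. Split $S$ into equal parts $S_1,S_2,S_3$. Let $U$ be the set of points in $S_1$.
> 2. Let $\Gamma$ be the set of pairs $(\eta,t)\in\{1,\frac12,\frac14,\dots\}^2$ with $\eta\ge1/\sqrt{m_0}$ and $t\ge1/(4\sqrt m)$. Let $R=\lceil C\ln(3^m|\Gamma|/\delta)/(1-\delta_0)\rceil$.
> 3. For each $(\eta,t)\in\Gamma$:
>    - For each nonempty $V\subseteq U$ and each $\sigma\in\{\pm1\}^V$, run $\mathcal W$ on $R$ independent samples from $\mathcal D_{\sigma,\eta}^{m_0}$. Say that $\sigma$ *passes* if at least $(1-\delta_0)R/2$ of the outputs satisfy $\langle\sigma,h\rangle\ge t|V|$.
>    - Let $Y_{\eta,t}$ be the set of labelings of $U$ whose nonempty restrictions all pass.
>    - For each $y\in Y_{\eta,t}$, re-label $S_1$ by $y$ and run the AdaBoost variant of [CHPS25] for $\lceil32m\ln(em)\rceil$ rounds. Discard runs that do not produce a convex combination.
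>    - Among the remaining outputs, if any, let $v_{\eta,t}$ be one whose sign has least error on $S_2$.
> 4. Return the $v_{\eta,t}$ whose sign has least error on $S_3$, or any weak hypothesis if there is none.

## 4 Conclusion and Future Work

The sample complexity of agnostic boosting depends jointly on the dimension of the base class and on the amount of data the weak learner uses. Formula (2) gives this dependence up to universal constants. It is polynomially smaller than $d/\theta^2$ in natural regimes, and a voting classifier obtains the improvement in the leading term.

Theorem 1.2 does not cover dimensions below $C_0(\ln(1/\theta)+1/\delta_0)$. Nor does it cover weak learners that have $\delta_0<9/10$ and violate (3). Our upper bounds hold in those ranges, but we do not claim that they are tight. We also make no optimality claim for the term $b_2$ or for the running time of Algorithm 1.

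## A Shattering bound

We first bound a weighted Rademacher average.

**Lemma A.1.** *There are universal $c_1,C>0$ such that, for $\mathcal H\subseteq[-1,1]^k$, $t\in(0,1]$, $d\ge\operatorname{fat}_{c_1t}(\mathcal H)$, $w\in[0,1]^k$ and independent uniform signs $\xi_i$,*
$$\mathbb E\sup_{h\in\mathcal H}\sum_i\xi_iw_ih_i\le\frac{tk}4+C\sqrt d\,\|w\|_2 .$$

*Proof.* Assume $w\ne0$. Let $P$ be the probability measure with weights $w_i^2/\|w\|_2^2$, and let $\mathcal N(s)$ be the $s$-covering number of $\mathcal H$ in $L_2(P)$. Theorem 1 of [MV03] states that, for every probability measure and $0<s<1$,
$$\ln\mathcal N(s)\le C\operatorname{fat}_{cs}(\mathcal H)\ln(2/s).$$
Apply Dudley's entropy bound to the vectors $(w_ih_i)_i$, stopping at scale $t/16$. It bounds the expectation by
$$4\cdot\frac t{16}\sqrt k\,\|w\|_2+12\|w\|_2\int_{t/16}^1\sqrt{\ln\mathcal N(s)}\,ds .$$
The first term is at most $tk/4$. For $c_1=c/16$, the integral is at most $C\sqrt d$. ∎

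**Proof of Lemma 3.2.** Identify $V$ with $[k]$. Every $\sigma$ has some $h\in\mathcal H$ with $\langle\sigma,h\rangle\ge tk$. Lemma A.1 with unit weights gives $tk\le tk/4+C\sqrt{dk}$, so $k\le Cd/t^2$.

For the other bound, draw $\sigma$ uniformly, draw $S\sim\mathcal D_{\sigma,\eta}^{m_0}$, and let $h=\mathcal W(S)$. Let $n_i$ be the number of occurrences of point $i$ in $S$, let $z_i$ be the sum of their labels, and put $\mu_i=\mathbb E[\sigma_i\mid S]$.

*The posterior mean is small.* Condition on the unlabeled points of $S$. The $\mu_i$ are then independent and symmetric, and $\mu_i=0$ if $n_i=0$. We claim that
$$\mathbb E\mu_i^2\le8\eta^2n_i.$$
This is immediate if $\eta>1/2$ or $\eta^2n_i\ge1$. Otherwise, Bayes' rule gives $\mu_i=\tanh(z_i\operatorname{artanh}\eta)$, so $|\mu_i|\le2\eta|z_i|$. The claim follows from $\mathbb Ez_i^2\le n_i+\eta^2n_i^2\le2n_i$.

Let $Z=\sup_{g\in\mathcal H}\langle\mu,g\rangle$. At most $\min\{k,m_0\}$ of the $n_i$ are nonzero, so
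$$\mathbb EZ\le\sum_i\mathbb E|\mu_i|\le3\eta\sqrt{m_0\min\{k,m_0\}} .$$
Conditioning further on the $|\mu_i|$ and applying Lemma A.1 gives $\mathbb EZ\le tk/4+C\eta\sqrt{dm_0}$. Hence, for every choice of the unlabeled points,
$$\mathbb EZ\le\frac{tk}4+C\eta\sqrt{m_0\min\{d,m_0,k\}} .$$

*Concentration.* Put $\ell=\ln(e/p)$. Changing one $\mu_i$ changes $Z$ by at most 2. By McDiarmid's inequality, $Z$ exceeds its conditional mean by more than $\sqrt{2k\ell}$ with probability at most $e^{-\ell}$.

Given $S$ and the internal randomness of $\mathcal W$, the hypothesis $h$ is fixed, and the $\sigma_i$ are independent with means $\mu_i$. By Hoeffding's inequality, $\langle\sigma-\mu,h\rangle>\sqrt{2k\ell}$ also has probability at most $e^{-\ell}$.

Since $2e^{-\ell}<p$, some outcome avoids both events and has $\langle\sigma,h\rangle\ge tk$. Therefore
$$\frac{3tk}4\le C\eta\sqrt{m_0\min\{d,m_0,k\}}+2\sqrt{2k\ell}.$$
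If the last term is the larger one, then $k\le C\ell/t^2$. Otherwise $k\le C(\eta/t)\sqrt{m_0\min\{d,m_0,k\}}$, which gives all three remaining bounds. ∎

## B Agnostic boosting proofs

We use the following known results. Fix $c_*\le c_1/4$ small enough for Fact 3.

1. **Optimal agnostic learning** [MQZ26, Theorem 1]. For a class of VC dimension at most $k$, with $k\ge1$, some learner has excess error at most $C(\sqrt{\operatorname{err}^\star b}+b)$ with probability at least $1-\delta$. Here $b=(k+\ln(1/\delta))/m$.
2. **Margins of AdaBoost** [CHPS25, Lemma 3.1]. Consider a labeled sequence of length at most $m$. Suppose that, on every distribution over it, $\mathcal W$ achieves correlation at least $\theta$ with probability at least $1-\delta_0$. After at least $\lceil32\ln(em)/\theta^2\rceil$ rounds, their AdaBoost variant returns, with probability at least $1-\delta$, some $v\in\operatorname{conv}(\mathcal H)$ with all margins $yv(x)$ above $\theta/8$. The proof applies unchanged to a randomized $\mathcal W$ given fresh randomness in each call.
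3. **Margin bound** [CHPS25, Lemma 3.2]. With probability at least $1-\delta$ over $m/3$ independent examples, every $v\in\operatorname{conv}(\mathcal H)$ with all sample margins above $\theta/8$ satisfies $\mathbb P[yv(x)\le0]\le C(b_2+\ln(1/\delta)/m)$.
4. **Validation.** Suppose that a fixed finite set $\mathcal B$ contains a classifier of error at most $q$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, an empirical minimizer on $m/3$ examples has error at most $q+C(\sqrt{qb}+b)$. Here $b=\ln(2|\mathcal B|/\delta)/m$.

**Proof of Theorem 1.3.** Let $\mathcal F$ shatter $V$. By (4), Lemma 3.2 applies with $t=\theta/2$, $\eta=\min\{1,2\varepsilon_0/\gamma\}$ and $p=1-\delta_0$. As $\eta/t\le4\kappa$, we get $|V|\le CN$. Fact 1 gives the error bound. ∎

**Proof of Corollary 1.4.** In Theorem 1.2 of [CHPS25], take $\gamma=\delta_0=1/2$, $\varepsilon_0=1/2-1/d$ and optimal correlation $1/2$. That theorem asserts an instance with $\operatorname{VC}(\mathcal H)\le d$ and $m_0=O(d)$ on which every learner has worst-case expected excess error $\Omega(\sqrt{d^3/m})$ for all large $m$.

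Here $\kappa\le d$, so $N=O(d^2)$. By Theorem 1.3, $\operatorname{VC}(\mathcal F)=O(d^2)$. Empirical risk minimization over $\mathcal F$ then has expected excess error $O(\sqrt{d^2/m})$ for every distribution and every $m$. This is a contradiction for large $d$. ∎

**Proof of Theorem 1.5.** We may assume $m\ge d/\theta^2$, since otherwise $b_2\ge1$. The grid then contains some $t\in(\theta/4,\theta/2]$. Let $\eta$ be the smallest grid value that is at least $\min\{1,2\varepsilon_0/\gamma\}$. Then
$$\frac\eta t\le\max\left\{16\kappa,\ \frac8{\theta\sqrt{m_0}}\right\}.\tag{5}$$
Fix $f^\star\in\mathcal F$ with error at most $\operatorname{err}^\star+1/m$. We run AdaBoost and apply each fact with failure probability $\delta/5$.

There are at most $3^m|\Gamma|$ tests. By the multiplicative Chernoff bound, with probability at least $1-\delta/5$, both of the following hold:

- Every $\sigma$ whose success probability is at least $1-\delta_0$ passes.
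- No $\sigma$ whose success probability is below $(1-\delta_0)/4$ passes.

Assume this event. By (4), the restriction of $f^\star$ to $U$ belongs to $Y_{\eta,t}$.

If $Y_{\eta,t}$ shatters $V$, then Lemma 3.2 applies with $p=(1-\delta_0)/4$. When the first entry of the maximum in (5) is larger, the lemma gives $|V|\le CN$ directly. When the second is larger, $(\eta/t)^2m_0\le64/\theta^2\le64\lambda/\theta^2$, and again $|V|\le CN$. Sauer's lemma yields
$$\ln|Y_{\eta,t}|\le CN\operatorname{Ln}(m/N).$$

On any distribution labeled by $f^\star$, Definition 1.1 guarantees correlation $\theta$. Apply Facts 2 and 3 to $S_1$ re-labeled by $f^\star$. The corresponding output $v^\star$ satisfies
$$\operatorname{err}_{\mathcal D}(\operatorname{sign}v^\star)\le\operatorname{err}_{\mathcal D}(f^\star)+\mathbb P[f^\star(x)v^\star(x)\le0]\le\operatorname{err}^\star+C(b_1+b_2)=:q .$$

The AdaBoost outputs are independent of $S_2$, and the classifiers $v_{\eta,t}$ are independent of $S_3$. Moreover, $|\Gamma|\le C\operatorname{Ln}^2(mm_0)$. Two applications of Fact 4 bound the final error by $q+C(\sqrt{qb_1}+b_1)$. The theorem follows because $\sqrt{(b_1+b_2)b_1}\le b_1+b_2$. ∎

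## C Lower Bound

In this appendix, $\mathcal X=[n]$ and $\mathcal F=\{\pm1\}^n$. For a distribution $\mathcal D$, put
$$p_i=\mathcal D(i,1)+\mathcal D(i,-1),\qquad a_i=\mathcal D(i,1)-\mathcal D(i,-1),\qquad\eta=\|a\|_1 .$$
Then $\operatorname{corr}_{\mathcal D}(h)=\langle a,h\rangle$, the best correlation in $\mathcal F$ is $\eta$, and $\sum_i(p_i-|a_i|)=1-\eta$. The weak learner must reach the target
$$T=\gamma\eta-\varepsilon_0=\theta\eta-\varepsilon_0(1-\eta).$$

We have $N\le N_{\rm data}+N_{\rm guess}$, where
$$N_{\rm data}=\min\left\{\frac d{\theta^2},\ \kappa\sqrt{dm_0},\ \kappa m_0,\ \kappa^2m_0\right\},\qquad N_{\rm guess}=\frac{\min\{d,\lambda\}}{\theta^2}.$$
We treat the two terms separately. Set
$$\alpha=\frac{\delta_0}{100},\qquad\Delta=\frac d{24},\qquad\omega=\frac{\varepsilon_0\theta}\gamma .$$
Since $1/\omega=1/\varepsilon_0+1/\theta$, condition (3) implies
$$\varepsilon_0\omega m_0\ge\frac{C_0}{\delta_0^2},\qquad\omega^2dm_0\ge\frac{C_0}{2\delta_0^2}.\tag{6}$$
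The constants are chosen in this order: a small $\theta_0\le1/8$, a small $c_0\le\theta_0^4/16$, and a large $C_0$.

### C.1 The base class

**Proof of Lemma 3.1.** Intersections of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$. Let $\xi=\alpha^2e^{-4\Delta}$. By the uniform convergence bound for VC classes [LLS01], some multiset $\mathcal H$ of at most $Cn/\xi^2$ points of the cube approximates the $P_0$-measure of every such intersection within $\xi$. This proves the first property.

The density of $P_\mu$ with respect to $P_0$ is $f(h)=\prod_i(1+\mu_ih_i)$, and
$$\mathbb E_{P_0}f^2=\prod_i(1+\mu_i^2)\le e^{\|\mu\|_2^2}.\tag{7}$$
For $s>0$, the set $\{f>s\}$ is the trace of a halfspace on the cube. Indeed, $\ln(1+\mu_ih_i)$ is an affine function of $h_i\in\{\pm1\}$, and any value $\ln0$ can be replaced by a sufficiently negative number.

Let $\Lambda=e^{4\Delta}/\alpha$ and $\tilde f=\min\{f,\Lambda\}=\int_0^\Lambda\mathbb 1\{f>s\}\,ds$. For every halfspace $A$, including one that contains the cube,
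$$\left|\mathbb E_{\mathcal H}[\tilde f\,\mathbb 1_A]-\mathbb E_{P_0}[\tilde f\,\mathbb 1_A]\right|\le\Lambda\xi=\alpha .$$
By (7), $\mathbb E_{P_0}\tilde f\ge1-\mathbb E_{P_0}f^2/\Lambda\ge1-\alpha$. Let $Q_\mu$ weight the elements of $\mathcal H$ proportionally to $\tilde f$. Then
$$Q_\mu(A)\le\frac{P_\mu(A)+\alpha}{1-2\alpha}\le P_\mu(A)+4\alpha .\qquad∎$$

Whenever $n\le d/\theta^2$, the assumption on $d$ in Theorem 1.2 gives
$$\log_2(|\mathcal H|+2)\le12\Delta+\log_2(d/\theta^2)+4\log_2(1/\alpha)+C\le d .$$
We may therefore use this base class, even after adding the two constant functions.

### C.2 The vote at one point

**Lemma C.1.** *Let $r>0$, $\beta\in(0,1]$ and $0<a\le p$. Let $z=z_+-z_-$, where $z_\pm$ are independent Poisson variables with means $r(p\pm a)/2$. Let $g\in\{\pm1\}$ satisfy $\mathbb E[g\mid z]=\operatorname{clip}(\beta z)$. Put $\nu=1/(\beta r)+\sqrt{(p-a)/r}$. Then*
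$$\mathbb E[ag]\ge\frac{c\,a^2}{a+\nu},\qquad\operatorname{Var}(ag)\le C\nu\,\mathbb E[ag].$$

*Proof.* For $j\ge1$,
$$\mathbb P[z=-j]=\left(\frac{p-a}{p+a}\right)^j\mathbb P[z=j]\le e^{-2ja/p}\,\mathbb P[z=j].$$
Conditioning on $|z|$ gives
$$\mathbb Eg\ge\mathbb E\big[\min\{1,\beta|z|\}\tanh(|z|a/p)\big].$$
If $rp\le1$, then $\mathbb P[|z|=1]\ge rp/e$, so $\mathbb Eg\ge c\beta ra\ge ca/\nu$.

Suppose that $rp>1$, and let $s^2=\mathbb Ez^2=rp+r^2a^2$. Since $\mathbb E(z-ra)^4=rp+3r^2p^2$, we have $\mathbb Ez^4\le32s^4$. By the Paley–Zygmund inequality, $|z|\ge s/2$ with probability at least $c$. Hence
$$\mathbb Eg\ge c\min\{1,\beta s\}\min\{1,sa/p\}\ge c\min\left\{1,\ \beta ra,\ a\sqrt{r/p}\right\},$$
where we used $s\ge ra$ and $s^2\ge rp$. Moreover,
$$\sqrt{p/r}\le\sqrt{(p-a)/r}+a+1/r\le a+\nu.$$
Thus every entry of the last minimum is at least $a/(a+\nu)$. This proves the first claim.

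For the second, $\operatorname{Var}(ag)\le4a^2\,\mathbb P[g=-1]$. It suffices to show that $\mathbb P[g=-1]\le C\nu/(a+\nu)$. This is trivial if $a\le2\nu$. Otherwise $g=-1$ requires $z<1/\beta\le ra/2$, and Chebyshev's inequality gives
$$\mathbb P[g=-1]\le\frac{4p}{ra^2}=\frac4{ra}+\frac{4(p-a)}{ra^2}\le\frac{4\nu}a+\frac{4\nu^2}{a^2}\le\frac{C\nu}{a+\nu}.\qquad∎$$

### C.3 A weak learner that uses its data

**Lemma C.2.** *Under the hypotheses of Theorem 1.2, suppose that $n=\lfloor c_0N_{\rm data}\rfloor\ge1$. Then $\{\pm1\}^n$ has an agnostic weak learner with parameters $(\gamma,\varepsilon_0,\delta_0,m_0)$ and a binary base class of size at most $2^d$. Under (3), it can be taken deterministic.*

*Proof.* First suppose that $\theta>\theta_0$. Then $\kappa\le\varepsilon_0/\theta_0^2$, so $n\le\min\{d,\varepsilon_0^2m_0/16\}$. Take $\mathcal H=\mathcal F$ and return $\operatorname{sign}(\hat a)$, where $\hat a$ is the empirical version of $a$. The output has correlation at least $\eta-2\|\hat a-a\|_1$, and
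$$\mathbb E\|\hat a-a\|_1\le\sqrt{n/m_0}\le\varepsilon_0/4.$$
The probability that $\|\hat a-a\|_1>\varepsilon_0/2$ is at most $1/2$ by Markov's inequality, and at most $e^{-\varepsilon_0^2m_0/32}$ by McDiarmid's. Under either hypothesis, it is at most $\delta_0$. Since $\eta-\varepsilon_0\ge T$, this case is done.

Now let $\theta\le\theta_0$. Take $\mathcal H$ from Lemma 3.1 and put $r=m_0/200$. The weak learner proceeds as follows.

1. Read two disjoint batches whose sizes are independent Poisson variables of mean $r$. Let $z_i'$ and $z_i$ be the sums of the labels at point $i$ in the first and second batch.
2. Let $\beta$ be the largest number in $(0,1]$ with $\sum_i\operatorname{clip}(\beta z_i')^2\le\Delta$.
3. Put $\mu_i=\operatorname{clip}(\beta z_i)$ and return a draw from $Q_\mu$.

If the batches need more than $m_0$ examples, or if $\|\mu\|_2^2>4\Delta$, it returns a fixed element of $\mathcal H$. By Markov's and Chebyshev's inequalities, the first event has probability at most $\min\{1/100,1/m_0\}$. We analyze the process with an unlimited supply of examples and add this probability at the end. All the $z_i$ and $z_i'$ are then independent.

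**Step 1: the choice of $\beta$.** Let
$$\hat\phi(b)=\sum_i\operatorname{clip}(bz_i')^2,\qquad\phi(b)=\mathbb E\hat\phi(b).$$
Both functions are continuous, nondecreasing and zero at $0$. Also $\operatorname{Var}\hat\phi(b)\le\phi(b)$. Call $\beta$ *good* if $\phi(\beta)\le2\Delta$ and, in addition, either $\beta=1$ or $\phi(\beta)\ge\Delta/2$.

If $\phi(1)>2\Delta$, choose $b_+$ with $\phi(b_+)=2\Delta$. With probability at least $1-2/\Delta$, we have $\hat\phi(b_+)>\Delta$, and so $\beta<b_+$.

Let $b_-$ be the largest number in $[0,1]$ with $\phi(b_-)\le\Delta/2$. With probability at least $1-2/\Delta$, we have $\hat\phi(b_-)\le\Delta$, and so $\beta\ge b_-$. Thus $\beta$ is good with probability at least $1-4/\Delta$.

Given a good $\beta$, Chebyshev's inequality bounds the probability of $\|\mu\|_2^2>4\Delta$ by $1/(2\Delta)$. Let $g$ be a draw from $P_\mu$. Since $5/\Delta\le\alpha$, Lemma 3.1 shows that, for every fixed $T'$, the output $h$ satisfies
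$$\mathbb P[\langle a,h\rangle<T']\le\min\left\{\frac1{100},\frac1{m_0}\right\}+5\alpha+\sup_{\beta\text{ good}}\mathbb P[\langle a,g\rangle<T'\mid\beta].\tag{8}$$

Fix a good $\beta$ for Steps 2–4. The coordinates $g_i$ are then independent. Put
$$u=\frac1{\beta r},\qquad\nu_i=u+\sqrt{\frac{p_i-|a_i|}r},\qquad G=\mathbb E\langle a,g\rangle .$$
Apply Lemma C.1 at each point with $a_i\ne0$, flipping signs where $a_i<0$. Each $\mathbb E[a_ig_i]$ is nonnegative, and
$$G\ge c\sum_i\frac{a_i^2}{|a_i|+\nu_i},\qquad\operatorname{Var}\langle a,g\rangle\le CG\left(u+\sqrt{\frac{1-\eta}r}\right).\tag{9}$$

**Step 2: a small $\beta$ forces a large mean.** We claim that
$$u\le\frac1r+\frac4{\sqrt{\Delta r}}+\frac{CG}\Delta .\tag{10}$$
This is immediate if $\beta=1$ or $\beta^2r\ge\Delta/16$. Otherwise $\phi(\beta)\ge\Delta/2$ and $\beta^2r<\Delta/16$.

We have $|\operatorname{clip}(\beta z_i)|\le|\operatorname{clip}(\beta ra_i)|+\beta|z_i-ra_i|$ and $\operatorname{Var}z_i=rp_i$. Therefore
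$$\frac\Delta2\le\phi(\beta)\le2\sum_i\min\{1,a_i^2/u^2\}+2\beta^2r .$$
The sum on the right is thus at least $3\Delta/16$.

An index with $\nu_i>2u$ has $p_i>ru^2=1/(\beta^2r)$, so there are at most $\Delta/16$ such indices. The other indices contribute at least $\Delta/8$ to the sum. Each of them satisfies
$$\frac{a_i^2}{|a_i|+\nu_i}\ge\frac u3\min\{1,a_i^2/u^2\}.$$
By (9), $G\ge cu\Delta$, which proves (10).

**Step 3: the mean exceeds the target.** Let $\rho=n/r+n/\sqrt{\Delta r}+\sqrt{n/r}$. By Cauchy–Schwarz, (9) and (10),
$$\eta^2\le CG\sum_i(|a_i|+\nu_i)\le CG\left(\eta+nu+\sqrt{n/r}\right)\le CG\left(\eta+\rho+\frac{nG}\Delta\right).$$
Hence
$$G\ge c\min\left\{\eta,\ \frac{\eta^2}\rho,\ \eta\sqrt{\frac\Delta n}\right\}.$$
The bound $n\le c_0N_{\rm data}$ gives $\rho\le C\sqrt{c_0}\,\kappa$ and $\sqrt{\Delta/n}\ge c\theta/\sqrt{c_0}$. For small enough $\theta_0$ and $c_0$, we obtain
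$$G\ge32\min\{\theta\eta,\ \eta^2/\kappa\}.$$
There are two cases.

- If $\eta\le\varepsilon_0/(4\gamma)$, then $\theta\eta\le\omega/4\le\varepsilon_0/4$ and $1-\eta\ge3/4$.
- If $\eta>\varepsilon_0/(4\gamma)$, then $\theta\eta\ge\omega/4$ and $\eta^2/\kappa\ge\theta\eta/4$, so $G\ge8\theta\eta$.

In both cases,
$$\frac G8\ge T\qquad\text{and}\qquad\frac G4\ge T+\frac{\varepsilon_0(1-\eta)}4+\frac\omega4 .\tag{11}$$
Indeed, in the first case both right-hand sides are negative. In the second, they are at most $\theta\eta$ and $2\theta\eta$.

**Step 4: confidence.** Suppose first that $\delta_0\ge9/10$. Each term $a_ig_i$ can be generated independently as follows. With probability $|\mathbb Eg_i|$ it is *forced* to equal $|a_i|$, and otherwise it is $\pm|a_i|$ with a uniform sign. In particular, any partial sum is nonnegative with probability at least $1/2$.

If some $|a_i|\ge G/8$, then with probability at least $1/4$ that term equals $|a_i|$ and the other terms have a nonnegative sum. Otherwise, the sum of the forced terms has mean $G$ and variance at most $G^2/8$. It is at least $G/2$ with probability at least $1/2$, and the remaining sum is conditionally symmetric.

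Either way, $\mathbb P[\langle a,g\rangle\ge G/8]\ge1/4$. By (8) and (11), the learner fails with probability at most $0.01+0.05+0.75\le\delta_0$.

Now suppose that (3) holds. By Chebyshev's inequality and (9), with probability at least $1-\alpha$,
$$\begin{aligned}\langle a,g\rangle&\ge\frac G2-\frac C\alpha\left(u+\sqrt{\frac{1-\eta}r}\right)\\&\ge\frac G4-\frac{\varepsilon_0(1-\eta)}4-\frac C{\alpha\sqrt{\Delta r}}-\frac C{\alpha^2\varepsilon_0r}.\end{aligned}$$
Both lines use the AM–GM inequality. The second also uses (10) and the fact that $\alpha\Delta\ge C_0/2400$ is large.

By (6), the last two subtracted terms total at most $\omega/8$. Combining this with (8) and (11), and using $1/m_0\le\alpha$, we get
$$\mathbb P[\langle a,h\rangle<T+\omega/8]\le7\alpha .\tag{12}$$

**Step 5: removing the randomness under (3).** For each possible input sequence, draw the internal randomness once, independently of all other sequences. This defines a deterministic learner.

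Call $\mathcal D$ *balanced* if each label has probability at most $3/4$. Under a balanced distribution, each input sequence has probability at most $(3/4)^{m_0}$. The probability of the event in (12) is now a weighted sum of independent indicators, with these probabilities as weights. By Hoeffding's inequality, it exceeds $8\alpha$ with probability at most $\exp(-2\alpha^2(4/3)^{m_0})$.

The balanced distributions contain an $(\alpha/m_0)$-net in $\ell_1$ of size at most $(3m_0/\alpha)^{2n}$. Condition (3) gives $n\le m_0/\theta\le m_0^2$, $\alpha\ge1/m_0$ and $m_0\ge C_0$. A union bound therefore provides one choice of the randomness that works on the whole net.

Passing from a net point to a distribution within distance $\alpha/m_0$ changes $\langle a,h\rangle-T$ by at most $2\alpha/m_0\le\omega/8$. It changes the law of the sample by at most $\alpha$ in total variation. So on every balanced distribution, the deterministic learner reaches $T$ with probability at least $1-9\alpha$.

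Finally, override its output with the constant $y$ whenever more than two thirds of the labels equal $y$. With probability at least $1-\alpha$, the label frequencies are within $1/15$ of their probabilities. On that event, the override occurs if the distribution is unbalanced. Moreover, whenever it occurs, the constant has correlation at least $1/5\ge\theta\ge T$. The total failure probability is at most $10\alpha\le\delta_0$. ∎

### C.4 A weak learner that guesses

**Lemma C.3.** *Let $\delta_0\ge9/10$ and let $d$ be as in Theorem 1.2. For some $n\ge\max\{2,cN_{\rm guess}\}$, the class $\{\pm1\}^n$ has an agnostic weak learner with parameters $(\gamma,\varepsilon_0,\delta_0,m_0)$ and a binary base class of size at most $2^d$.*

*Proof.* The learner returns a uniformly random element of $\mathcal H$. Since $T\le\theta\eta$, it suffices that, for each $a\ne0$, a fraction at least $1-\delta_0=e^{1-\lambda}$ of $\mathcal H$ lies in
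$$A=\{h:\langle a,h\rangle\ge\theta\|a\|_1\}.$$

If $\theta>\theta_0$, take $\mathcal H=\mathcal F$ and $n=\lfloor\min\{d,\log_2\frac1{1-\delta_0}\}\rfloor$. The single vector $\operatorname{sign}(a)\in A$ suffices. For $\theta\le\theta_0$, take $\mathcal H$ from Lemma 3.1, with $n$ chosen as follows.

If $\lambda<16$, let $n=\lfloor1/(16\theta^2)\rfloor$. Then $\theta\|a\|_1\le\|a\|_2/4$. Symmetry and the Paley–Zygmund inequality give
$$P_0(A)\ge\frac12\cdot\frac{(15/16)^2}3>0.14.$$
By Lemma 3.1, more than a tenth of $\mathcal H$ lies in $A$.

If $\lambda\ge16$, let $n=\lfloor\min\{\Delta,\lambda/2\}/\theta^2\rfloor$ and $\mu=\theta\operatorname{sign}(a)$. Under $P_\mu$, the variable $X=\langle a,h\rangle-\theta\|a\|_1$ has mean zero. Each $h_i-\mu_i$ is bounded by $3/2$ in absolute value and has variance at least $3/4$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Cauchy–Schwarz and Hölder's inequality,
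$$P_\mu(A)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{12}.$$
Cauchy–Schwarz and (7) now give $P_0(A)\ge e^{-\theta^2n}/144$. By Lemma 3.1, the fraction of $\mathcal H$ in $A$ is at least
$$\frac{e^{-\theta^2n}}{200}\ge\frac{e^{-\lambda/2}}{200}\ge e^{1-\lambda}.\qquad∎$$

### C.5 Proof of Theorem 1.2

If $\delta_0\ge9/10$, take the larger of the domains in Lemmas C.2 and C.3. If $c_0N_{\rm data}<1$, Lemma C.3 alone suffices, because $N_{\rm guess}\ge1$. In either case $n\ge\max\{2,cN\}$.

If $\delta_0<9/10$, then $\lambda<4$ and (3) holds. Since $\kappa\theta^2=\omega$, inequality (6) gives
$$\theta^2N_{\rm data}=\min\left\{d,\ \omega\sqrt{dm_0},\ \omega m_0,\ \frac{\varepsilon_0\omega m_0}{\gamma\theta}\right\}\ge\sqrt{C_0/2}.$$
For large $C_0$, this implies $N_{\rm data}\ge\max\{N_{\rm guess},2/c_0\}$. Lemma C.2 then gives a deterministic weak learner with $n\ge\max\{2,cN\}$.

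It remains to derive the error bound. Restrict to $k=\min\{n,\lfloor N\rfloor+1\}$ of the shattered points, so that $k-1\ge cN$ and $m\ge k$. We use two classical results, which hold for every learning algorithm.

- By [DGL96, Theorem 14.1], some realizable distribution forces expected error at least $\frac{k-1}{2em}(1-\frac1m)$.
- By [DGL96, Theorem 14.5], if $0<L\le1/4$ and $m\ge9(k-1)/(2L)$, some distribution with $\operatorname{err}^\star=L$ forces expected excess error at least $e^{-8}\sqrt{L(k-1)/(24m)}$.

When the second result does not apply, $\sqrt{LN/m}\le CN/m$, and the first one suffices. Otherwise we take the harder of the two distributions. In both cases, the expected excess error is at least $c(\sqrt{LN/m}+N/m)$. ∎
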